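# The Cost of Avoiding the Circulant Pathology

Claude

*Autonomous unpublished manuscript*

## Abstract

A $d$-dimensional Euclidean preference model cannot represent all the cyclic shifts of a ranking of $k=d+2$ alternatives. Thorburn, Polukarov and Ventre (2022) used this *circulant pathology* to bound the number of representable preferences and the expected approximation error. We ask what the ban costs on its own, when no geometry is imposed. We show that the largest set of preferences over $A\ge k^2$ alternatives that avoids the pathology has $(\Theta(k\log k))^A$ members, and we also find the order of the base for $k\le A<k^2$. This extends Raz's exponential bound for Condorcet domains from $k=3$ to every $k$. We then show that if $k\to\infty$ with $k^3\log^2A=o(A)$, the most accurate such set misorders an expected fraction $5/24+o(1)$ of the pairs in a random preference. If instead $k/A^{1/3}\to\infty$, this fraction tends to zero.

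## 1 Introduction

A model of preference restricts the rankings that individuals can hold. A common way to study such a restriction is to find a small configuration that the model never produces, and then to work out the consequences of its absence. Conclusions reached in this way apply to every model that excludes the configuration.

For the Euclidean model, a basic configuration of this kind consists of $k$ individuals whose rankings of some $k$ alternatives are the $k$ cyclic shifts of one order. Bogomolnaia and Laslier (2007) showed that it cannot occur in dimension $k-2$. The same configuration makes voting with a quota of $1-1/k$ cyclic, and for $k=3$ it is Condorcet's paradox.

Thorburn, Polukarov and Ventre (2022) call it the circulant pathology and base their analysis of the Euclidean model on it. To remove it, they ban, in every set of cyclic shifts, the shift that starts with the alternative of lowest index. They treat this choice as being without loss of generality, count the surviving preferences, and derive from the count a lower bound on the expected Kendall tau error.

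In this paper, we study all the sets of preferences that avoid the pathology. For $A$ alternatives and pathologies of size $k$, we ask:

1. Does it matter which shifts are banned?
2. How many preferences can survive?
3. How much error does the pathology force?

**Contributions.** Put
$$\ell=\ell(k,A)=1+\ln\min\{k,A/k\}.$$
We prove that for all $3\le k\le A$, the largest number of surviving preferences lies between $(ck\ell)^A$ and $(Ck\ell)^A$, where $c,C>0$ are absolute constants (Theorems 1 and 2). The lowest-index ban leaves fewer than $k^A$ preferences, so it misses the optimal base by an unbounded factor.

The error behaves differently from the count (Theorems 3 and 4). Its least possible value is a fraction $5/24+o(1)$ of the maximum throughout the range $1\ll k\ll A^{1/3}/(\ln A)^{2/3}$. It tends to zero as soon as $k\gg A^{1/3}$.

**Related Work.** Sets that avoid the pathology of size 3 are the *Condorcet domains*. Raz (2000) proved that their size is at most exponential in $A$. It is known that they can exceed the $2^{A-1}$ preferences left by the lowest-index ban (Abello and Johnson 1984), and recent constructions have base above $2.19$ (Karpov et al. 2026). We do not improve the numerical bounds for $k=3$.

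For $k\ge4$, the best earlier upper bound that we know of follows from the work of Cibulka and Kynčl (2012), since a set that avoids the pathology has VC-dimension less than $k$ as a set of permutations. Their bounds are slightly superexponential in $A$, and they show that VC-dimension alone cannot give an exponential bound.

The logarithm in our answer has the same origin as the one in the $\Theta(\omega\log\omega)$ bound for colouring circle graphs (Kostochka 1988; Davies 2022). From the lower bound constructions for that problem we borrow the idea of weighting a chord inversely to its length.

Our error measure is, up to a linear rescaling, the *outer diversity* of Faliszewski et al. (2026a), which has been studied for Condorcet domains (Faliszewski et al. 2026b). The exponent $1/3$ comes from results on common subsequences of permutations (Beame and Huynh-Ngoc 2008; Beame, Blais and Huynh-Ngoc 2009).

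**Outline.** Section 2 gives the definitions and the results we quote. Section 3 answers the questions in turn, and Section 4 draws consequences for Euclidean models and for voting.

## 2 Preliminaries

The alternatives are $[A]=\{1,\dots,A\}$. A *preference* $\pi$ is a strict order on them, and $\pi(a)$ is the position of $a$, with position 1 the best. A *domain* is a nonempty set of preferences. The Kendall tau distance $m(\pi,\sigma)$ counts the pairs on which $\pi$ and $\sigma$ disagree.

**Definition 1** ($k$-free domain). A domain contains a *circulant pathology of size $k$* if there are distinct alternatives $a_1,\dots,a_k$ such that each of the $k$ orders
$$a_{i+1},\dots,a_k,a_1,\dots,a_i\qquad(0\le i<k)$$
is the restriction of one of its members. Otherwise the domain is *$k$-free*.

Let $f_k(A)$ be the largest size of a $k$-free domain on $A$ alternatives. For a uniformly random preference $\pi$, let
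$$\varepsilon_k(A)=\min_{D\ k\text{-free}}\ \mathbf E\Big[\min_{\sigma\in D}m(\pi,\sigma)\Big]\Big/\binom A2 .$$

Restricting a $k$-free domain to fewer alternatives keeps it $k$-free. Every pair of alternatives in a pathology appears in both orders. Placing one set of alternatives permanently above another therefore shows that
$$f_k(A+A')\ge f_k(A)f_k(A').\tag{1}$$

A real vector with distinct coordinates induces a preference, with smaller coordinates preferred. We call a set of such vectors $k$-free if the domain it induces is $k$-free. We identify each preference with its vector of positions.

**Definition 2** (crossing and shattering). A family of $b$ intervals *crosses* if it can be listed as $[x_1,y_1],\dots,[x_b,y_b]$ with
$$x_1<\dots<x_b<y_1<\dots<y_b.$$
A set $F$ of vectors *shatters* a system of sets $(S_a)_{a\in K}$ if its projection onto the coordinates in $K$ contains $\prod_{a\in K}S_a$.

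**Lemma 1** (pathologies and crossings). *Let $F$ be a set of vectors, each with distinct coordinates.*

*(a) If $F$ is $k$-free and shatters a system of pairs $\{x_a<y_a\}$, then no $k$ of the intervals $[x_a,y_a]$ cross.*

*(b) If $F$ is not $k$-free, then there are $u,u'\in F$ and $\lfloor k/2\rfloor$ alternatives whose intervals $[u_a,u'_a]$ cross.*

*Proof.* (a) Suppose that the intervals of $a_1,\dots,a_k$ cross, in this order. Choosing the right endpoint for $a_1,\dots,a_i$ and the left endpoint for the others induces the $i$th cyclic shift.

(b) Put $b=\lfloor k/2\rfloor$. Let $u$ induce $a_1,\dots,a_k$, and let $u'$ induce $a_{b+1},\dots,a_k,a_1,\dots,a_b$. If $u_{a_b}\le u'_{a_k}$, then $u_{a_b}<u'_{a_1}$, and we take $a_1,\dots,a_b$. Otherwise $u'_{a_k}<u_{a_{b+1}}$. In that case we exchange $u$ with $u'$ and take $a_{b+1},\dots,a_{2b}$. ∎

We use four published results.

* **(R1)** (Capoyleas and Pach 1992.) View the edges of a simple graph on $\{0,\dots,q-1\}$ as intervals. If no $j+1$ of them cross, then there are at most $2jq$ edges.
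* **(R2)** (Karpovsky and Milman 1978.) Let $F\subseteq S_1\times\dots\times S_n$ with every $|S_i|=3$. If every system $(S_i)_{i\in K}$ shattered by $F$ has $|K|\le b$, then $|F|\le\sum_{i\le b}\binom ni2^{n-i}$.
* **(R3)** Among any three orders of $n$ objects, two have a common subsequence of length at least $n^{1/3}$ (Beame and Huynh-Ngoc 2008). For $3\le q\le\sqrt n$, there are $q$ orders no two of which have a common subsequence longer than $32(qn)^{1/3}$ (Beame, Blais and Huynh-Ngoc 2009).
* **(R4)** (McDiarmid 1989.) Suppose that a function of $n$ independent variables changes by at most $b$ when one variable changes. Then it falls $t$ or more below its mean with probability at most $\exp(-2t^2/(nb^2))$.

## 3 Three Questions

### 3.1 Does it matter which shifts are banned?

Under the lowest-index ban, alternative 1 must be in one of the last $k-1$ positions. Deleting it and repeating shows that exactly $(k-1)!\,(k-1)^{A-k+1}$ preferences survive. Other bans leave many more.

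**Theorem 1** (lower bound on size). *There is an absolute constant $c>0$ such that $f_k(A)\ge(ck\ell)^A$ for all $3\le k\le A$.*

*Proof.* We divide the positions into cells of length about $k$, and allow each alternative to visit $L\approx\ell$ cells. The cells that it visits are scattered over many scales, which prevents long crossings.

*Step 1: the cells.* Let $L=2^h$ with $h\ge1$, and put $N=2^{L-1}$ and $R=2^{3L}$. Regard the *cells* $0,\dots,N-1$ as a vector space over $\mathbb F_2$ under bitwise addition $\oplus$. The *level* of a nonzero cell is its number of binary digits. There are $2^{j-1}$ cells of level $j$ for each $1\le j<L$.

Independently for $i=1,\dots,h$, choose a level uniformly from $\{2^{i-1},\dots,2^i-1\}$, and then a uniform cell $v_i$ of that level. The levels are distinct, so the span $V$ of the $v_i$ has $L$ elements.

Let $z$ have level $j$, where $2^{i-1}\le j<2^i$. Then $z\in V$ exactly when $v_i\in z\oplus\operatorname{span}(v_1,\dots,v_{i-1})$. This coset consists of $2^{i-1}$ cells of level $j$, and each equals $v_i$ with probability $2^{-(i-1)}2^{-(j-1)}$. Hence $\mathbf P(z\in V)=2^{1-j}$. If $x\oplus y$ has level $j$, then $|x-y|<2^j$. So for all cells $x,y$,
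$$\mathbf P(x\oplus y\in V)\le\frac{2}{|x-y|+1}.\tag{2}$$

Since $\sum_{i\le h}\big((i-1)+(2^i-2)\big)\le3L$, the probability of each outcome is a multiple of $1/R$. We can therefore list subspaces $V_1,\dots,V_R$, with repetitions, so that a uniform entry of the list is distributed as $V$.

A *type* is a pair consisting of an index $i\in[R]$ and a coset of $V_i$. Every type contains $L$ cells, and every cell lies in $R$ types. By (2), cells $x$ and $y$ lie together in at most $2R/(|x-y|+1)$ types.

*Step 2: the domain.* Let $B\ge N$ be an integer. Give each type $LB$ alternatives, making $n=NRB$ in all. Divide the $n$ positions into $N$ equal consecutive stretches, identified in order with the cells. Divide each cell into $B$ consecutive *blocks* of $R$ positions.

Let $D$ consist of the preferences in which every block holds exactly one alternative of each type that contains its cell. The alternatives of each type can be assigned to its $LB$ blocks in any way, and each block can be ordered in any way. Thus
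$$|D|=\big((LB)!\big)^{n/(LB)}(R!)^{n/R}\ge(LRB/e^2)^n.\tag{3}$$

*Step 3: crossings are short.* Suppose that $\pi,\sigma\in D$ and
$$\pi(a_1)<\dots<\pi(a_b)<\sigma(a_1)<\dots<\sigma(a_b).$$
Let $x_t$ and $y_t$ be the cells of $\pi(a_t)$ and $\sigma(a_t)$, so that $x_1\le\dots\le x_b\le y_1\le\dots\le y_b$. Choose $p$ to minimize $y_p-x_p$, and put $\delta=y_p-x_p+1$.

Label each $t\le p$ by the cell $x_t$ and the block of $\sigma(a_t)$. This block lies in one of the $\delta$ cells from $x_p$ to $y_p$. Both parts of the label are nondecreasing in $t$, so there are at most $N+\delta B$ distinct labels.

Alternatives with the same label share a block of $\sigma$, so they have different types. All these types contain both $x_t$ and $y_t$, and $y_t-x_t+1\ge\delta$. Each label is therefore used at most $2R/\delta$ times, and
$$p\le(N+\delta B)\,2R/\delta\le4RB.$$
For $t\ge p$ we label by the block of $\pi(a_t)$ and the cell $y_t$, and the same argument gives $b-p+1\le4RB$. Hence $b<8RB$. By Lemma 1(b), $D$ is $k$-free whenever $k\ge16RB$.

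*Step 4: the parameters.* Any $A'\le A$ alternatives can be split into $\lceil A'/(k-1)\rceil$ groups of size less than $k$, with all orders allowed inside each group. By (1) and the inequality $j!\ge(k-1)^je^{-(k-1)}$,
$$f_k(A')\ge(k/2)^{A'}e^{-2A}.\tag{4}$$
Put $\kappa=\min\{k,A/k\}$. If $\kappa<2^{11}$, then $\ell<9$ and (4) proves the theorem.

Otherwise let $L\ge2$ be the largest power of two with $2^{4L+3}\le\kappa$, and let $B=\lfloor k/(16R)\rfloor$. Then
$$L\ge\ell/8,\qquad B\ge N,\qquad RB\ge k/32,\qquad n\le Nk\le A/L.$$
Use $\lfloor A/n\rfloor$ copies of $D$, and apply (4) to the remaining $A'<A/L$ alternatives. By (1) and (3),
$$f_k(A)\ge\Big(\frac{Lk}{32e^2}\Big)^{A}L^{-A'}e^{-2A}\ge\Big(\frac{k\ell}{256e^5}\Big)^A.\qquad∎$$

So the choice of ban matters. The next question is whether a different construction could gain more than a logarithmic factor, or could even grow faster than exponentially in $A$.

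### 3.2 How many preferences can survive?

We will bound the volume of the set of vectors that induce a $k$-free domain. The first step is a count of intervals, which is where the logarithm enters. For a positive integer $q$, put
$$M(q)=2kq\big(1+\ln\min\{k,q\}\big).$$

**Lemma 2** (intervals of integer length). *Consider a family of intervals in $[0,q)$ whose lengths are positive integers and whose left endpoints have distinct fractional parts. If no $k$ of them cross, then there are at most $M(q)$ of them.*

*Proof.* Distinct intervals of equal length with a common interior point cross. So at most $kq/j$ of the intervals have length $j$, and there are at most $kq(1+\ln q)$ in all.

For the other bound, map $[x,y]$ to the edge $[\lfloor x\rfloor,\lfloor y\rfloor]$. The fractional parts of $x$ and $y$ agree, so intervals mapped to the same edge cross. For the same reason, all the intervals mapped to a crossing family of edges form a crossing family.

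Let $G_t$ be the graph of edges that are used at least $t$ times. It is empty for $t\ge k$, and it has no $\lfloor k/t\rfloor+1$ crossing edges. By (R1), the number of intervals is
$$\sum_{t<k}|G_t|\le\sum_{t<k}\frac{2kq}{t}\le2kq(1+\ln k).\qquad∎$$

This bounds the volume when each coordinate is confined to a small set.

**Lemma 3** (volume inside a product). *Let $q,t$ be positive integers, and let $Y_a\subseteq[0,1)$, for $a\in J$, be Borel sets of measure at most $t/q$. Every $k$-free Borel set $G\subseteq\prod_{a\in J}Y_a$ satisfies*
$$\operatorname{vol}(G)\le(4/q)^{|J|}\,t^{2M(q)}.$$

*Proof.* We use a standard variant of the Sauer–Shelah lemma (compare Haussler and Long 1995): a nonempty finite set $F$ of vectors shatters at least $|F|$ systems of pairs, counting the empty system. To prove it, slice $F$ by its last coordinate and apply induction to each slice. A system shattered by $j\ge1$ slices yields $1+\binom j2\ge j$ systems shattered by $F$, namely itself and its extensions by two of the $j$ values.

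Choose $\theta$ uniformly in $[0,1)^J$. The expected number of points of $qG$ in the lattice $\theta+\mathbb Z^J$ is $q^{|J|}\operatorname{vol}(G)$.

Split each set $qY_a\cap(\theta_a+\mathbb Z)$ into as few parts of size at most $t$ as possible. Its expected size is at most $t$, so the expected number of parts is at most 2. By independence, the expected number of products of parts is at most $2^{|J|}$.

Almost surely the $\theta_a$ are distinct. By Lemmas 1(a) and 2, the points of $qG$ in any one product then shatter only systems of at most $M(q)$ pairs. There are at most $2^{|J|}t^{2M(q)}$ such systems in that product, and hence at most that many points. It follows that $q^{|J|}\operatorname{vol}(G)\le4^{|J|}t^{2M(q)}$. ∎

A general domain need not confine any coordinate. We will use the induction hypothesis to show that fixing fewer than half of the coordinates usually confines all the others. The way we choose these coordinates resembles the density-restoring arguments of communication complexity (Göös et al. 2016).

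**Theorem 2** (upper bound on size). *For all $3\le k\le A$, we have $f_k(A)\le(5200\,k\ell)^A$.*

*Proof.* Fix $k$ and $A$, and put $\Lambda=5200\,k\,\ell(k,A)$. We prove by induction that
$$f_k(n)/n!\le(\Lambda/n)^n\qquad(1\le n\le A).\tag{5}$$
The case $n=A$ implies the theorem. The claim is trivial for $n\le\Lambda$, so let $n>\Lambda$.

Let $D$ be a $k$-free domain on $[n]$, and let $\Omega\subseteq[0,1)^n$ be the set of vectors that induce a member of $D$. Then $\operatorname{vol}(\Omega)=|D|/n!$. For a nonempty proper subset $K$ of $[n]$, the projection $\Omega_K$ is $k$-free. By induction,
$$\operatorname{vol}(\Omega_K)\le(\Lambda/|K|)^{|K|}\le(\Lambda/n)^{|K|}e^{n/e}.\tag{6}$$
The last bound also holds for $K=\emptyset$, with volume 1.

Let $u$ be uniform on $\Omega$. Let $p_K$ be the density of its projection $u_K$, with $p_\emptyset=1$. Almost surely $p_K(u_K)>0$ for all $K$. Put $s=\lceil n/2\rceil$ and $v=8\Lambda/n$. Let $K(u)$ minimize
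$$p_K(u_K)\,v^{|K|}\qquad\text{over }|K|\le s,$$
with ties broken by a fixed rule.

If $K=K(u)$ has size $s$, then comparison with the empty set gives $p_K(u_K)\le v^{-s}$. By (6), the probability that this holds for some $K$ of size $s$ is at most
$$\binom ns\Big(\frac{\Lambda}{sv}\Big)^s\le2^{n-1}4^{-s}\le\frac12.$$
So $|K(u)|<n/2$ on at least half of the volume of $\Omega$.

Now fix $K$ with $|K|<n/2$, fix a value of $u_K$ with positive density, and let $J=[n]\setminus K$. If $K(u)=K$, then minimality places each $u_a$ with $a\in J$ in the set
$$Y_a=\{y\in[0,1):\ p_{K\cup\{a\}}(u_K,y)\ge p_K(u_K)/v\}.$$
The integral of $p_{K\cup\{a\}}(u_K,y)$ over $y$ is $p_K(u_K)$, so $Y_a$ has measure at most $v$.

We apply Lemma 3 to the set of possible $u_J$, with $q=\lceil64n/\Lambda\rceil$ and $t=520$. Since $q\le65n/\Lambda\le A/k$, we have $v\le t/q$ and $M(q)\le n/40$. As $|J|>n/2$, this set has volume at most
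$$\Big(\frac{\Lambda}{16n}\Big)^{|J|}520^{n/20}\le\Big(\frac\Lambda n\Big)^{|J|}4^{-n}\,520^{n/20}.$$
Integrate over $u_K$ using (6), and sum over the at most $2^{n-1}$ choices of $K$. This gives
$$\operatorname{vol}(\Omega)\le2\cdot2^{n-1}\Big(\frac\Lambda n\Big)^n\Big(\frac{e^{1/e}\,520^{1/20}}{4}\Big)^n\le\Big(\frac\Lambda n\Big)^n,$$
because $e^{1/e}\,520^{1/20}<1.45\cdot1.37<2$. This proves (5). ∎

Together, Theorems 1 and 2 give $f_k(A)^{1/A}=\Theta(k\ell)$, uniformly for $3\le k\le A$. However, a large domain may have all its members close together, so its size does not tell us how well it approximates other preferences.

### 3.3 How much error does the pathology force?

Throughout this section we generate the uniform preference $\pi$ from independent uniform scores $X_1,\dots,X_A\in[0,1]$, with smaller scores preferred.

Fix an integer $q\ge3$, and say that position $i$ lies in *zone* $\lceil qi/A\rceil$. A *list system* assigns a list of two zones to every alternative. The next lemma says that when $k$ is small, a $k$-free domain can carry essentially only one bit about the coarse position of each alternative. Its first step is the conditioning argument known as pinning or correlation rounding (Montanari 2008; Raghavendra and Tan 2012).

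**Lemma 4** (two zones per alternative). *Suppose that $k^3(\ln A)^2/A$ is sufficiently small in terms of $q$. Let $\sigma$ be a random member of a $k$-free domain, with any distribution. Then there is a collection of at most $\exp(A/q^3)$ list systems such that*
$$\mathbf E\Big[\min_{\text{systems}}\#\{a:\text{the zone of }\sigma(a)\text{ is not in the list of }a\}\Big]\le3A/q.$$

*Proof.* Put $\gamma=q^{-2}$, $\eta=1/(9q^3)$ and $w=\lfloor\eta^2A/(\ln A)^2\rfloor$. By hypothesis we may assume that $w\ge2q^6k^3$.

*Step 1: conditioning.* Enumerate the alternatives as $a_1,\dots,a_A$ in a uniformly random order, independent of $\sigma$. Let $h_j$ be the conditional entropy $H(\sigma(a_{j+1})\mid\sigma(a_1),\dots,\sigma(a_j))$, in nats, averaged over the enumeration. The sequence $h_j$ is nonincreasing and lies in $[0,\ln A]$. So there is an integer $0\le i<(\ln A)/\eta$ with $h_{iw}-h_{(i+1)w}\le\eta$. Put
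$$p=iw,\qquad P=\{a_1,\dots,a_p\},\qquad W=\{a_{p+1},\dots,a_{p+w}\},$$
and note that $p\le\eta A/\ln A$.

Condition on the enumeration and on the positions of the alternatives in $P$. Let $\mu_a$ be the conditional law of $\sigma(a)$. Let $T$ be the relative entropy of the conditional law of $(\sigma(a))_{a\in W}$ with respect to $\prod_{a\in W}\mu_a$. By the chain rule,
$$\mathbf E[T]=wh_p-\sum_{j=p}^{p+w-1}h_j\le\eta w.$$

Call $a$ *spread* if $\mu_a$ gives mass at least $\gamma$ to each of three zones. This depends only on $P$ and the positions of its members, and no member of $P$ is spread. We claim that the expected number of spread alternatives is at most $2A/q$.

Suppose not, and let $n$ be the number of spread alternatives in $W$. Then $\mathbf E[n]\ge2w/q$, and so $\mathbf E[n-T/(q\eta)]\ge w/q$. We can therefore fix an outcome of the conditioning with
$$n\ge w/q\qquad\text{and}\qquad T\le q\eta n=\gamma n/9.$$
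Let $\nu$ be the joint conditional law of the positions of these $n$ alternatives. Let $F$ be its support, which is $k$-free, and let $\mu$ be the product of its marginals. The relative entropy of $\nu$ with respect to $\mu$ is at most $T$ and at least $-\ln\mu(F)$. Hence
$$\mu(F)\ge e^{-\gamma n/9}.\tag{7}$$

*Step 2: shattered triples.* For each of the $n$ alternatives, fix three zones of mass at least $\gamma$, and let $\mu_a^1,\mu_a^2,\mu_a^3$ be $\mu_a$ conditioned on these zones. Then
$$\mu_a=\gamma(\mu_a^1+\mu_a^2+\mu_a^3)+(1-3\gamma)\mu_a^0$$
for some probability distribution $\mu_a^0$.

We sample from $\mu$ in two stages. First, each alternative independently becomes *active* with probability $3\gamma$. An active alternative draws a triple of positions, one from each of $\mu_a^1,\mu_a^2,\mu_a^3$. An inactive one draws its final position from $\mu_a^0$. Second, each active alternative picks a uniform member of its triple.

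Suppose that $F$ never shatters more than $\gamma n/2$ of these triples. Given a first stage with $n'$ active alternatives, (R2) bounds the probability of landing in $F$ by $\mathbf P(\operatorname{Bin}(n',1/3)\le\gamma n/2)$. Averaging over the first stage and applying the Chernoff bound gives
$$\mu(F)\le\mathbf P(\operatorname{Bin}(n,\gamma)\le\gamma n/2)\le e^{-\gamma n/8}.$$
This contradicts (7). So $F$ shatters a system of more than $\gamma n/2\ge w/(2q^3)$ triples.

*Step 3: a pathology.* At least $w/(2q^6)\ge k^3$ of these triples use the same three zones. Within each zone their positions are distinct, because they occur together in a member of $F$. The zones thus define three orders on the corresponding alternatives. By (R3), two of these orders agree on some $k$ alternatives. The positions in those two zones give $k$ shattered pairs whose intervals cross. This contradicts Lemma 1(a) and proves the claim.

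*Step 4: the lists.* Fix a set $P$ for which the expected number of spread alternatives is at most $2A/q$. Its members can be positioned in at most $A^p\le e^{\eta A}$ ways. For each way that can occur, form the list system that gives every alternative its two most probable zones. An alternative that is not spread leaves its list with conditional probability at most $q\gamma=1/q$. This gives the bound $3A/q$. ∎

It remains to find the best use of one bit per alternative. Suppose that we learn only whether $X_a\le\alpha$ and whether $X_b\le\beta$, where $\alpha\le\beta$. The two thresholds cut $[0,1]$ into three intervals. If both scores lie in the same interval, then any guess at their order is wrong with probability $1/2$. So the probability of an error is at least
$$g(\alpha,\beta)=\tfrac12\big(\alpha^2+(\beta-\alpha)^2+(1-\beta)^2\big).$$
We extend $g$ symmetrically to $\alpha>\beta$.

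**Lemma 5** (optimal thresholds). *If $\alpha,\beta$ are independent and identically distributed in $[0,1]$, then $\mathbf E[g(\alpha,\beta)]\ge5/24$. Equality holds for the uniform distribution on $[1/4,3/4]$.*

*Proof.* Expanding gives
$$2g(\alpha,\beta)=\tfrac12+(\alpha-\tfrac12)^2+(\beta-\tfrac12)^2+(\alpha-\beta)^2-|\alpha-\beta|.$$
Let $\alpha$ have standard deviation $s$ and quantile function $Q$. By the Cauchy–Schwarz inequality,
$$\mathbf E|\alpha-\beta|=2\int_0^1(2t-1)\big(Q(t)-\mathbf E[\alpha]\big)\,dt\le\frac{2s}{\sqrt3}.$$
Hence $2\,\mathbf E[g]\ge\frac12+4s^2-2s/\sqrt3\ge\frac5{12}$. For the stated distribution, the mean is $1/2$, $s^2=1/48$ and $\mathbf E|\alpha-\beta|=1/6$, which gives equality. ∎

**Theorem 3** (error below the cube root). *Let $A\to\infty$ and $k=k(A)\ge3$.*

*(a) If $k^3(\ln A)^2=o(A)$, then $\varepsilon_k(A)\ge5/24-o(1)$.*

*(b) If $k\to\infty$, then $\varepsilon_k(A)\le5/24+o(1)$.*

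*Proof.* (a) Fix $q\ge3$ and a $k$-free domain. Let $\sigma$ be a member nearest to $\pi$, and take the list systems given by Lemma 4. For $z\in[q]^A$, define
$$\Phi(X,z)=\frac12\sum_{a<b}\big(1-\operatorname{sgn}(X_a-X_b)\operatorname{sgn}(z_a-z_b)\big).$$
This counts the misordered pairs, with each tie counted as one half. Changing the score and zone of one alternative changes $\Phi$ by at most $A$. At most $A^2/q$ pairs share a zone in $\sigma$. Lemma 4 therefore gives
$$\mathbf E[m(\pi,\sigma)]\ge\mathbf E\big[\min_z\Phi(X,z)\big]-4A^2/q,\tag{8}$$
where $z$ ranges over the vectors that obey at least one of the list systems.

Consider a minimizing $z$ and a system that it obeys. Suppose that $a$ and $b$ have the same list $\{x<y\}$, and that $X_a<X_b$, $z_a=y$ and $z_b=x$. Exchanging $z_a$ and $z_b$ corrects the pair $\{a,b\}$. For each other alternative $c$, it lowers the combined contribution of $\{a,c\}$ and $\{b,c\}$ by
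$$\tfrac12\big(\operatorname{sgn}(X_b-X_c)-\operatorname{sgn}(X_a-X_c)\big)\big(\operatorname{sgn}(y-z_c)-\operatorname{sgn}(x-z_c)\big)\ge0.$$
This contradicts minimality. So each of the at most $q^2$ distinct lists has a threshold, and an alternative with that list takes the earlier zone exactly when its score is below the threshold.

Round the thresholds down to multiples of $q^{-3}$. With probability $1-o(1)$, every interval between consecutive multiples contains at most $2A/q^3$ scores. In that event, rounding moves at most $2A/q$ alternatives and changes $\Phi$ by at most $2A^2/q$.

Call a list system from our collection, together with rounded thresholds, a *rule*. There are at most $\exp(A/q^3)(q^3+1)^{q^2}$ rules. Under a fixed rule, $z_a$ depends only on whether $X_a$ is below a fixed threshold $\tau_a$. Applying Lemma 5 to the empirical distribution of the $\tau_a$ gives
$$\mathbf E[\Phi]\ge\sum_{a<b}g(\tau_a,\tau_b)\ge\frac5{24}\binom A2-A.$$
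By (R4), $\Phi$ falls $A^2/q$ or more below its mean with probability at most $\exp(-2A/q^2)$. By a union bound, the probability that this happens for some rule is $o(1)$. Combining these estimates with (8),
$$\mathbf E[m(\pi,\sigma)]\ge\frac5{24}\binom A2-\frac{7A^2}{q}-o(A^2),$$
uniformly over the domain. Since $q$ was arbitrary, (a) follows.

(b) Fix $j$, and divide the alternatives into $j$ groups of nearly equal size. Let $D$ consist of all preferences of the form
$$U_1\,U_2\cdots U_j\;U'_1\,U'_2\cdots U'_j.$$
Here $U_i$ is any subset of group $i$, listed by increasing index, and $U_i'$ is the rest of that group, listed by decreasing index. (For $j=1$ this is the familiar caterpillar group-separable domain.)

Among three alternatives from one group, the one of lowest index is never in the middle. Among any three alternatives of a pathology, each is in the middle in some shift. So a pathology uses at most two alternatives from each group, and $D$ is $k$-free once $k>2j$.

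To approximate $\pi$, put $\tau_i=\frac14+\frac{i}{2j}$, and place an alternative of group $i$ in $U_i$ exactly when its score is at most $\tau_i$. Take two alternatives from groups $i\le i'$. If their scores lie in different intervals among the three cut out by $\tau_i$ and $\tau_{i'}$, they are ordered correctly. Otherwise they are misordered with probability $1/2$. Their error probability is therefore exactly $g(\tau_i,\tau_{i'})$, and
$$\limsup_{A\to\infty}\varepsilon_k(A)\le j^{-2}\sum_{i,i'}g(\tau_i,\tau_{i'}).$$
By Lemma 5, the right side tends to $5/24$ as $j\to\infty$. ∎

The exponent $1/3$ in part (a) cannot be increased.

**Theorem 4** (error above the cube root). *For $3\le k\le A$, we have $\varepsilon_k(A)=O\big((A/k^3)^{1/4}\big)$.*

*Proof.* Put $q=\lfloor(k^3/A)^{1/4}/60\rfloor$, so that $q\le\sqrt A$. We may assume that $q\ge3$, since otherwise the bound is trivial. Take orders $\rho_1,\dots,\rho_q$ of $[A]$ as in (R3), and let
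$$F=\prod_{a\in[A]}\{\,iA+\rho_i(a):\ i\in[q]\,\}.$$
Thus each alternative chooses one of $q$ tiers, and tier $i$ is ordered by $\rho_i$.

Consider a crossing family of intervals $[u_a,u'_a]$ with $u,u'\in F$. The tiers of both endpoints are nondecreasing along the family, so fewer than $2q$ pairs of tiers occur. The two tiers of a pair differ, because an alternative has only one possible value in each tier. The alternatives with a given pair $(i,i')$ form a common subsequence of $\rho_i$ and $\rho_{i'}$. The family therefore has at most
$$64\,q^{4/3}A^{1/3}<k/3\le\lfloor k/2\rfloor$$
members. By Lemma 1(b), $F$ is $k$-free.

Now place each alternative $a$ in tier $\lceil qX_a\rceil$. A pair can be misordered only if it shares a tier, so its error probability is $1/(2q)$. ∎

## 4 Conclusions

The largest domain with no circulant pathology of size $k$ has $(\Theta(k\ell))^A$ members, where $\ell=1+\ln\min\{k,A/k\}$. The least expected error of such a domain is asymptotically $5/24$ of the maximum for $1\ll k\ll A^{1/3}/(\ln A)^{2/3}$, and it vanishes for $k\gg A^{1/3}$.

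### 4.1 Implications

**Euclidean Models.** The preferences representable in a $d$-dimensional Euclidean model form a $(d+2)$-free domain. There are at most $A^{2d}$ of them, one for each region cut out by the bisecting hyperplanes. By (R4) and a union bound, their normalized expected error is $1/2-o(1)$ whenever $d\ln A=o(A)$.

Our theorems show how much of this error the pathology explains. It accounts for five twelfths of it when $d$ grows but stays in the range of Theorem 3(a). It accounts for a vanishing share when $d\gg A^{1/3}$. In that range, no argument that uses only the absence of the pathology can give a constant lower bound on the normalized error.

Theorem 1 also shows that the lowest-index ban cannot be assumed without loss of generality in Lemma 1 of Thorburn, Polukarov and Ventre (2022). This affects the derivation of their bound on the number of Euclidean preferences. It is not a counterexample to that bound, since our domains are not claimed to be Euclidean.

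**Supermajority Voting.** Say that $a$ defeats $b$ when at least a fraction $1-1/k$ of the voters prefer $a$ to $b$. A domain on which this relation is acyclic for every profile must be $k$-free. By Theorem 2, it has at most $(O(k\log k))^A$ members. Raising the quota only removes defeats, so for every fixed quota below unanimity, a domain that guarantees acyclicity has at most exponential size.

### 4.2 Future Work

Our results locate the fall in the error only to within a factor of $(\ln A)^{2/3}$ in $k$. The loss comes from the conditioning step in Lemma 4, and we do not know whether $k=o(A^{1/3})$ is enough for Theorem 3(a). We have also made no attempt to optimize the constants in Theorems 1 and 2, which are far apart.

Finally, a $k$-free domain may still admit longer supermajority cycles. It would be interesting to know whether the factor $\log k$ can be achieved by a domain that excludes those as well.
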